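\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Tr}{\mathsf{Tr}}

\title{Confidence Sets and Mutual Information Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unrestricted number of nodes that hold independent samples from $\N(\theta,\sigma^2I_d)$, $\theta\in\R^d$, and communicate over a blackboard. We ask how much mutual information the transcript must share with the samples in order to locate $\theta$ within Euclidean distance $\rho$ with probability $1-\alpha$. By a result of Barnes and \"Ozg\"ur, mean squared error $\rho^2$ requires $B=\sigma^2d^2/(2\rho^2)$ nats. We show that for $\alpha\le10^{-5}d^{-2/3}$ this bound can be raised by a factor $1+\frac12d^{-2/3}$. We also construct an interactive protocol that exceeds $B$ by a factor of only $1+O(d^{-2/3}\sqrt{\log 2d})$, however small $\alpha>0$ is. The logarithm disappears when $B=O(d)$, so for such $\alpha$, with $\sigma$ and the squared error per coordinate fixed, the optimal cost is $B+\Theta(d^{1/3})$. We then show that, in the Gaussian model, the Jensen-Shannon bound of Barnes and \"Ozg\"ur extends to KL divergence for one-round protocols, and that it has no such extension for interactive ones.
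\end{abstract}

\section{Introduction}

In this work we study distributed estimation of a Gaussian mean when the only constraint is on the mutual information between the samples and the transcript. Barnes and \"Ozg\"ur \cite{bo} showed that the trace of the Fisher information of any blackboard transcript is at most $2/\sigma^2$ times this mutual information. By the van Trees inequality \cite{gill}, achieving mean squared error $\rho^2$ on $\R^d$ then costs at least
$$B=\frac{\sigma^2d^2}{2\rho^2}$$
nats, regardless of the number of nodes. This value is approached by many weak additive Gaussian noise channels, and it is familiar from the quadratic Gaussian CEO problem \cite{vb,oohama}.

We ask how far the bound can be improved if the error must be at most $\rho$ with probability $1-\alpha$. One might expect a large improvement. With additive noise channels the error is Gaussian, so for small $\alpha$ the cost exceeds $B$ by a relative amount of order $\sqrt{\log(1/\alpha)/d}+\log(1/\alpha)/d$. A $\log(1/\alpha)$ dependence also appears in the minimax quantile bounds of \cite{bongole}, where a mutual information constraint is enforced by adding Gaussian noise. For general channels, \cite{acharya} and \cite{chen} give lower bounds for $\ell_q$ losses. The latter work uses Efroimovich's entropy inequality, which, combined with the volume of the ball, improves $B$ only by a factor $1+O(d^{-1}\log 2d)$.

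In our main result, we show that the relative improvement is $d^{-2/3}$, uniformly over $0<\alpha\le10^{-5}d^{-2/3}$. This holds up to absolute constants when $B=O(d)$, and up to a further factor $\sqrt{\log 2d}$ in general. The cost therefore stays bounded as $\alpha\to0$. In high dimensions its relative excess over $B$ is even smaller than the $d^{-1/2}$ fluctuation in the length of a Gaussian error. The construction uses a channel that returns a Gaussian observation of $\theta$ and, through the time at which it does so, also reveals how far the previous estimate was from $\theta$. It needs a very large number of nodes, depending on $\alpha$, and we make no claim that it is cheap in bits.

Several ingredients have precedents. The link between least Fisher information and the Dirichlet problem, which drives our lower bound, is classical in second-order minimax theory \cite{berkhin,bickel}. Proposing an answer and then confirming it goes back to Yamamoto and Itoh \cite{yi}, and Polyanskiy, Poor and Verd\'u \cite{ppv} showed that feedback allows error-free communication with finite expected energy. Our rarely ringing nodes resemble the buzzer protocol of \cite{bgpw} and the low-resolution quantizers of \cite{marco}. To our knowledge, the second-order term and the protocol that attains it are new.

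After proving the main result, we apply it to confidence sets given by any unconditional convex body, whose cost as $\alpha\to0$ we determine up to a constant factor. In the last section we turn to the Jensen-Shannon bound of \cite{bo}, and show that interaction decides whether it can be strengthened to a bound on KL divergence.

\section{Preliminaries}

Let $X_1,\ldots,X_n$ be i.i.d.\ from $P_\theta=\N(\theta,\sigma^2I_d)$ with $\theta\in\R^d$, and let node $i$ hold $X_i$. In a blackboard protocol the nodes write in turn for finitely many rounds. Each message is a randomized function of the writer's sample and of everything written so far. The transcript $\Pi$ includes any public randomness, and its law is denoted by $Q_\theta$. A protocol is \emph{sequential} if each node writes once, and \emph{one-round} if each message depends only on the writer's sample, private randomness and the public randomness. As in \cite{braverman,bo}, the \emph{cost} of a protocol is $\sup_\theta I_\theta(X_1,\ldots,X_n;\Pi)$. Logarithms are natural, and $C$ denotes an absolute constant whose value may change.

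For a convex body $K$ with the origin in its interior, let $\IC(K,\alpha)$ be the infimum of the cost over all finite $n$, all protocols and all estimators $\hat\theta(\Pi)$ such that
$$\Prob_\theta(\hat\theta-\theta\notin K)\le\alpha\quad\text{for all }\theta\in\R^d\;.$$
We write $\IC(\rho,\alpha)$ when $K$ is the Euclidean ball of radius $\rho$.

The density of $Q_\theta$ with respect to $Q_0$ is
\begin{equation}\label{eq:q}
q_\theta(y)=e^{-n\|\theta\|^2/(2\sigma^2)}\,\E_0\big[e^{\langle\theta,X_1+\cdots+X_n\rangle/\sigma^2}\,\big|\,\Pi=y\big]\;,
\end{equation}
which is positive and smooth in $\theta$ for almost every $y$. Let $I_\Pi(\theta)$ be its Fisher information matrix. Corollary 2 of \cite{bo} states that
\begin{equation}\label{eq:bo}
\Tr(I_\Pi(\theta))\le\frac{2}{\sigma^2}I_\theta(X_1,\ldots,X_n;\Pi)\;.
\end{equation}
No regularity of the channels is needed in this model. Indeed, the score is $\sigma^{-2}\sum_im_i$, where $m_i=\E_\theta[X_i-\theta|\Pi]$ has mean zero. The $X_i$ are independent given $\Pi$, so $\E\langle m_i,m_j\rangle=0$ for $i\ne j$. Finally $\|m_i\|^2\le2\sigma^2\KL(P_{X_i|\Pi}\|P_\theta)$, and summing over $i$ gives \eqref{eq:bo}.

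The first Dirichlet eigenvalue $\lambda_1(K)$ is the infimum of $\int\|\nabla\phi\|^2$ over Lipschitz functions $\phi$ that vanish outside $K$ and have $\int\phi^2=1$. For the ball of radius $\rho$ it equals $\zeta_d^2/\rho^2$, where $\zeta_d$ is the first positive zero of the Bessel function $J_\nu$ with $\nu=d/2-1$. Qu and Wong \cite{qw} proved that $\zeta_d>\nu+1.85\nu^{1/3}$ when $\nu>0$. For $d\ge3$ we have $\nu\ge\max\{1/2,d/6\}$, so $\zeta_d-d/2\ge0.59\nu^{1/3}\ge0.3d^{1/3}$. Since $\zeta_1=\pi/2$ and $\zeta_2>2.4$,
\begin{equation}\label{eq:bessel}
2\zeta_d/d\ge1+0.6\,d^{-2/3}\quad\text{for all }d\ge1\;.
\end{equation}

Finally, we need a tail bound for noncentral $\chi^2$ variables \cite[Lemma 8.1]{birge}. If $G\sim\N(0,I_d)$, $V\in\R^d$ and $v,z>0$, then with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:chi}
\big\|V+\sqrt{v/d}\,G\big\|^2\le\|V\|^2+v+2\sqrt{(v+2\|V\|^2)\frac{vz}{d}}+\frac{2vz}{d}\;.
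\end{equation}

\section{Mutual Information Bounds}

Our main result is the following pair of bounds.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $\sigma,\rho>0$. Put $B=\sigma^2d^2/(2\rho^2)$ and $L=\log(3+\min\{d^{1/3},B/d\})$.
\begin{itemize}
\item[(a)] For every $0<\alpha\le10^{-5}d^{-2/3}$,
$$\IC(\rho,\alpha)\ge B\big(1+\tfrac12d^{-2/3}\big)\;.$$
\item[(b)] For every $0<\alpha<1$,
$$\IC(\rho,\alpha)\le B\big(1+Cd^{-2/3}\sqrt L\big)\;,$$
and sequential protocols suffice.
\end{itemize}
\end{thm}

Note that if $\rho^2=Dd$ with $D$ and $\sigma$ fixed, then $L$ is bounded and
$$\IC(\rho,\alpha)=\frac{\sigma^2d}{2D}+\Theta(d^{1/3})$$
uniformly over the range of $\alpha$ in (a). We do not know whether some growing factor is needed in place of $\sqrt L$ when $d$ and $B/d$ are both large.

Note also that \cite{bo} takes $\theta\in[-1,1]^d$. There (b) still applies, and the proof below gives (a) with $\pi^2\sigma^2d/2$ subtracted from the right-hand side. Projecting our estimate onto the cube gives $\E\|\hat\theta-\theta\|^q\le\rho^q+\alpha(2\sqrt d)^q$ with $\alpha$ arbitrarily small. So the cost in (b) also suffices to bring $(\E\|\hat\theta-\theta\|^q)^{1/q}$ arbitrarily close to $\rho$ or below it, even if $q$ grows with $d$.

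Throughout the proof we write $\eta=d^{-2/3}$, so that $1/d=\eta^{3/2}$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{lem}\label{lem:dir}
Suppose that the convex body $K$ contains the ball of radius $R$ about the origin. If a protocol has mutual information at most $I$ and $\Prob_\theta(\hat\theta-\theta\notin K)\le\alpha$ for all $\theta\in[-b,b]^d$, then for every $\varepsilon>0$,
$$\sqrt{\frac{I}{2\sigma^2}+\frac{\pi^2d}{4b^2}}\ge\frac{\sqrt{(1-\alpha)\lambda_1(K)}}{1+\varepsilon}-\frac{\sqrt\alpha}{\varepsilon R}\;.$$
\end{lem}
\begin{proof}
Let $\phi(\theta)=\prod_jb^{-1/2}\cos(\pi\theta_j/(2b))$ on the cube and $\phi=0$ elsewhere. Set $\psi(\theta,y)=\phi(\theta)\sqrt{q_\theta(y)}$. Then $\psi^2$ is the joint density of $(\theta,\Pi)$ under the prior $\phi^2$. All norms below are in $L^2(d\theta\,dQ_0)$, and gradients are in $\theta$. The score has mean zero, so the cross term in $\|\nabla\psi\|^2$ vanishes, and \eqref{eq:bo} gives
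$$\|\nabla\psi\|^2=\frac{\pi^2d}{4b^2}+\frac14\int\phi^2\,\Tr(I_\Pi(\theta))\,d\theta\le\frac{\pi^2d}{4b^2}+\frac{I}{2\sigma^2}\;.$$
Let $|\cdot|_K$ be the gauge of $K$, which is $(1/R)$-Lipschitz, and define
$$\chi(\theta,y)=\min\big\{1,\ \varepsilon^{-1}(1+\varepsilon-|\hat\theta(y)-\theta|_K)_+\big\}\;.$$
For each $y$, the function $\chi\psi$ vanishes outside $\hat\theta(y)-(1+\varepsilon)K$. Therefore
$$\frac{\sqrt{\lambda_1(K)}}{1+\varepsilon}\|\chi\psi\|\le\|\nabla(\chi\psi)\|\le\|\nabla\psi\|+\|\psi\nabla\chi\|\;.$$
Where $\hat\theta(y)-\theta\in K$ we have $\chi=1$ and, almost everywhere, $\nabla\chi=0$. Hence $\|\chi\psi\|\ge\sqrt{1-\alpha}$ and $\|\psi\nabla\chi\|\le\sqrt\alpha/(\varepsilon R)$.
\end{proof}

Apply the lemma to the ball with $R=\rho$, $\varepsilon=\eta/10$ and $b\to\infty$, and multiply by $2\rho/d$. By \eqref{eq:bessel} and $\alpha\le10^{-5}\eta$,
$$\sqrt{\IC(\rho,\alpha)/B}\ge(1+0.6\eta)(1-\alpha)(1-\eta/10)-20\sqrt{\alpha\eta}\ge1+0.3\eta\;.$$
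Squaring proves (a).

\subsection{Three Operations}

For part (b) we rescale so that $\sigma=1$. We build the protocol from three idealized operations, each using fresh randomness. Their parameters are a center $c\in\R^d$ and numbers $\tau,a>0$.
\begin{itemize}
\item \textsc{Measure}$(\tau)$ returns $Z\sim\N(\theta,I_d/\tau)$. Its cost is $d\tau/2$.
\item \textsc{Range}$(c,\tau)$ returns $Z\sim\N(\theta,I_d/\tau)$ and an independent exponential variable $W$ of rate $e^{\tau\|\theta-c\|^2/2}$. Its cost is $d\tau/2+\tau^2\|\theta-c\|^2/2$.
\item \textsc{Alarm}$(c,\tau,a)$ has rate $\Lambda=ae^{\tau\|\theta-c\|^2/2}$ and rings with probability $1-e^{-\Lambda}$. Its cost is this probability times
\begin{equation}\label{eq:ring}
\frac d2\big(\tau-\log(1+\tau)\big)+\frac{\tau^2}{2}\|\theta-c\|^2\;.
\end{equation}
\end{itemize}
Note that \textsc{Measure} and \textsc{Range} both meet \eqref{eq:bo} with equality.

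A \emph{procedure} starts with \textsc{Measure}$(\tau_0)$ for a fixed $\tau_0$, chooses its later operations and its estimate measurably from the earlier outputs, and stops almost surely. We call it \emph{equivariant} if shifting all the outputs $Z$ by a common vector shifts the centers and the estimate by that vector and changes no other choice. Its error probability and expected cost then do not depend on $\theta$.

\begin{lem}\label{lem:sim}
Suppose that an equivariant procedure has $\Prob(\|\hat\theta-\theta\|>\rho)<\alpha$ and expected total cost $I$. Then for every $\varepsilon>0$ there is a sequential protocol with error probability at most $\alpha$ and cost at most $I+\varepsilon$.
\end{lem}
\begin{proof}
Let $Z_0$ be the first output. We abort, and report $Z_0$, if the procedure asks for more than $M$ operations or for one in which $\tau$, $a$ or $\|c-Z_0\|$ exceeds $M$. This does not increase the cost, and for large $M$ the error probability remains below $\alpha$. Fix such an $M$.

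For an integer $m\ge2M$, give each operation its own $m^2$ nodes, and let unused nodes write a constant. By the chain rule, the mutual information of a sequential protocol with messages $Y_i$ is $\sum_iI_\theta(X_i;Y_i|Y_1,\ldots,Y_{i-1})$. Each $X_i$ is independent of the earlier messages, so we may account for each operation conditionally on the past.

For \textsc{Measure}, $m$ nodes write their samples plus $\N(0,(m/\tau-1)I_d)$ noise, and $Z$ is the average. This has exactly the required law. The information is $-\frac{md}2\log(1-\tau/m)$, which is at most $d\tau$ and tends to $d\tau/2$ as $m\to\infty$.

For \textsc{Alarm}, define
$$h(x)=a(1+\tau)^{-d/2}\exp\Big(\frac{\tau\|x-c\|^2}{2(1+\tau)}\Big)\;,\qquad g=\min\{1,h/m\}\;,\qquad p=\E_\theta\,g(X)\;.$$
Up to $m$ nodes in turn write a bit that equals $1$ with probability $g(X_i)$. The first $1$ is a ring and ends the operation. Let $P^h$ and $P^g$ be the probability measures proportional to $h\,dP_\theta$ and $g\,dP_\theta$. Completing the square gives
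$$\E_\theta\,h(X)=\Lambda\;,\qquad P^h=\N\big(c+(1+\tau)(\theta-c),\,(1+\tau)I_d\big)\;,$$
so $\KL(P^h\|P_\theta)$ equals \eqref{eq:ring}. Since $mg\uparrow h$, dominated convergence shows that $mp\to\Lambda$, that $P^g\to P^h$ in total variation and in the first two moments, and that $\KL(P^g\|P_\theta)\to\KL(P^h\|P_\theta)$. In particular the ring probability tends to $1-e^{-\Lambda}$.

One bit carries information
$$p\,\KL(P^g\|P_\theta)+\E[(1-g)\log(1-g)]-(1-p)\log(1-p)\le p\,\KL(P^g\|P_\theta)+\E g^2\;,$$
where we used $\log(1-g)\le-g$ and $-(1-p)\log(1-p)\le p$. The expected number of bits written is $\Prob(\text{ring})/p$. The total information is thus at most
\begin{equation}\label{eq:bits}
\Prob(\text{ring})\big(\KL(P^g\|P_\theta)+\E_{P^g}\,g\big)\;.
\end{equation}
As $\E_{P^g}\,g\to0$, this tends to the ideal cost.

For \textsc{Range}, do the same with $a=1$ and up to $m^2$ nodes, and abort if none rings. The node that rings, say the $N$-th, also writes an independent uniform $U\in[0,1]$ and $Y=X_N+\N(0,(1+1/\tau)I_d)$. Put
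$$W=\frac{N-U}{m}\;,\qquad Z=c+\frac{Y-c}{1+\tau}\;.$$
Given $N$, the sample $X_N$ has law $P^g$. If this law were $P^h$, then $Z$ would be $\N(\theta,I_d/\tau)$. The density of $W$ on $[0,m]$ is $mp(1-p)^{\lfloor mw\rfloor}\to\Lambda e^{-\Lambda w}$. So $(Z,W)$ converges to its ideal law in total variation. By the capacity formula for the Gaussian channel, $Y$ adds information at most
\begin{equation}\label{eq:mark}
\frac d2\log\Big(1+\frac{\Tr(\mathrm{Cov}(P^g))}{d(1+1/\tau)}\Big)\longrightarrow\frac d2\log(1+\tau)\;.
\end{equation}
Adding this limit to \eqref{eq:ring} gives the ideal cost.

It remains to pass to the limit in the whole protocol. There are at most $M$ operations, and each converges in total variation for every fixed past. By induction and bounded convergence, so does the joint law of all the outputs, and hence the error probability converges.

For the information, note that $g(x)/p\le h(x)/h(c)\le e^{\|x-c\|^2/2}$. Thus \eqref{eq:bits} and the left side of \eqref{eq:mark} sum to at most $1+\E_{P^g}\|X-c\|^2$. Since $g/h$ is nonincreasing in $\|x-c\|$,
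$$\E_{P^g}\|X-c\|^2\le\E_{P^h}\|X-c\|^2=(1+\tau)d+(1+\tau)^2\|\theta-c\|^2\;.$$
All our conditional bounds are therefore at most $1+\|Z_0-\theta\|^2$ times a constant depending only on $M$ and $d$. This variable is integrable and its law does not depend on $m$. Together with the pointwise and total variation convergence above, this shows that the expectations of the bounds converge to the ideal expected costs. The protocol is itself equivariant, so one sufficiently large $m$ works for every $\theta$.
\end{proof}

From now on we write $r(c)=\|c-\theta\|^2/\rho^2$, and say that an operation has \emph{weight} $u$ if $\tau=ud/\rho^2$. In these units:
\begin{itemize}
\item \textsc{Measure} returns $Z\sim\N(\theta,\rho^2I_d/(ud))$ and costs $uB$.
\item \textsc{Range} costs $(u+u^2r(c))B$. Along with $Z$ it reveals $-\frac{2}{ud}\log W=r(c)-\frac2{ud}\log\mathcal E$, where $\mathcal E$ is an independent standard exponential variable.
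\item \textsc{Alarm} has rate $ae^{udr(c)/2}$. Because $\tau-\log(1+\tau)\le\min\{\tau,\tau^2/2\}$, a ring costs at most $(\min\{u,u^2B/d\}+u^2r(c))B$.
\end{itemize}
We also put $A=e^L=3+\min\{d^{1/3},B/d\}$, and note that $1\le L\le2/\sqrt\eta$.

\subsection{Checking a Candidate}

To test whether $r(c)\le1$ we use a sequence of increasingly steep alarms. Given $t\ge1$ and an integer $J\ge1$, \textsc{Check}$(c,t,J)$ runs alarms $j=1,\ldots,J$ in order, with rates
$$\Lambda_j=\exp(4^jx+2^j)\;,\qquad\text{where }x=t\,(r(c)-1)/\eta\;.$$
Alarm $j$ has weight $u_j=2\cdot4^jt\sqrt\eta$ and $a=\exp(2^j-4^jt/\eta)$, neither of which depends on $\theta$. The check rejects at the first ring, and accepts if there is none. The important point is that the bound on its cost does not involve $J$.

\begin{lem}\label{lem:check}
Let $f$ be the probability that \textsc{Check}$(c,t,J)$ rejects.
\begin{itemize}
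\item[(i)] If $r(c)\ge1$, then $1-f\le\exp(-e^{2^J})$.
\item[(ii)] For every $c$, $f\le8e^{2x}$.
\item[(iii)] The expected cost is at most $Ct^2\eta B(A+r(c))\sqrt f$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) holds because $\Lambda_J\ge e^{2^J}$ when $x\ge0$. Part (ii) is trivial for $x\ge-1$, and otherwise $f\le\sum_j\Lambda_j\le\sum_je^{4^jx/2}\le2e^{2x}$.

For (iii), let $f_j\le f$ be the probability that the check rejects at alarm $j$. For $j\ge2$ we have $f_j\le\min\{\Lambda_j,e^{-\Lambda_{j-1}}\}$. If $x\le-\frac32 2^{-j}$, then $\Lambda_j\le\exp(-2^j/2)$. Otherwise $\Lambda_{j-1}\ge\exp(2^j/8)\ge2^j/8$. In both cases $f_j\le\exp(-2^j/8)$, and so $f_j\le\sqrt f\exp(-2^j/16)$. Also $f_1\le\sqrt f$. Since $u_j\le u_j^2d^{1/3}$, a ring of alarm $j$ costs at most
$$u_j^2(A+r(c))B=4\cdot16^jt^2\eta\,(A+r(c))B\;.$$
The claim follows because $\sum_j16^j\exp(-2^j/16)$ converges.
\end{proof}

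\subsection{Proof of Theorem \ref{thm:main}(b)}

We spend most of the budget on a first estimate, learn the size of its error, and then buy just the additional precision that this error calls for. To see where the exponent comes from, consider a \textsc{Range} of weight $\gamma$. It has a relative surcharge of order $\gamma^2$ and determines $r$ to within about $1/(\gamma d)$. Using new observations of weight about $\gamma$ then perturbs $r$ randomly by about $\sqrt{\gamma/d}$. All three quantities are of order $d^{-2/3}$ when $\gamma$ is of order $d^{-1/3}$.

Set $\gamma=\sqrt\eta/4$ and $\kappa=40000$; we do not optimize constants. The procedure is as follows.
\begin{enumerate}
\item Call \textsc{Measure} with weight $1-2\gamma$ to get $Z_0$. Let $r_0=r(Z_0)$.
\item Call \textsc{Range} with center $Z_0$ and weight $\gamma$. This reveals $\hat r=r_0-8\eta\log\mathcal E$. Set
$$s=\max\{\hat r,\,1/(1-\gamma)\}\;,\qquad v_0=1-1/s\in[\gamma,1)\;.$$
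\item For $k=1,2,\ldots$, put $t_k=\kappa k\sqrt L$, $\mu_k=t_k\eta$ and $v_k=v_0+\mu_k$. Call \textsc{Measure} so that the observations made after $Z_0$, including the one from step 2, have total weight $v_k$. Let $\bar Z_k$ be their weighted average, and let
$$c_k=\frac{Z_0/s+v_k\bar Z_k}{1+\mu_k}\;.$$
Run \textsc{Check}$(c_k,t_k,J_k)$, where $J_k$ satisfies $\exp(-e^{2^{J_k}})\le\alpha2^{-k-1}$. If it accepts, stop and output $c_k$.
\end{enumerate}
Since $1/s+v_k=1+\mu_k$, the procedure is equivariant. By Lemma \ref{lem:check}(i), the probability that it outputs a point farther than $\rho$ from $\theta$ is at most $\alpha/2$.

For the analysis we generate every stage $k$, whether or not it is reached, and let $F_k$ be the event that check $k$ rejects. Conditionally on $(Z_0,\mathcal E)$,
\begin{equation}\label{eq:err}
(1+\mu_k)^2r(c_k)=\big\|V+\sqrt{v_k/d}\,G_k\big\|^2\;,\qquad V=\frac{Z_0-\theta}{\rho s}\;,\quad G_k\sim\N(0,I_d)\;.
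\end{equation}

\begin{lem}\label{lem:fail}
For every $k\ge1$, $\Prob(F_k)\le12A^{-4k}$.
\end{lem}
\begin{proof}
Drop the index $k$ and let $\omega=\kappa k$, so that $t=\omega\sqrt L$ and $\mu=\omega\eta\sqrt L$. We restrict to three events in turn.

First, let $\xi=(r_0-s)_+\le8\eta(\log\mathcal E)_+$. Then $\xi\le\mu/4$ except with probability
$$\exp(-e^{t/32})\le e^{-t^2/2048}\le e^{-\omega L/2048}\;.$$
Since $s\ge1$, we have $\|V\|^2=r_0/s^2\le1/s+\xi$. So on this event
\begin{equation}\label{eq:mean}
\|V\|^2+v\le1+\mu+\mu/4\;.
\end{equation}

Second, $(1-2\gamma)r_0$ is distributed as $\chi_d^2/d$. Let $w=\omega/\sqrt\eta\ge\omega L/2$. By \eqref{eq:chi} and the law of $\mathcal E$, except with probability $2e^{-w}$,
$$(1-2\gamma)r_0\le1+2\sqrt{\omega\eta}+2\omega\eta\le1+4\omega\sqrt\eta\qquad\text{and}\qquad-\log\mathcal E\le w\;.$$
As $1/(1-2\gamma)\le1+\sqrt\eta\le2$, these give $v_0\le s-1\le17\omega\sqrt\eta$. Also $\mu\le2\omega\sqrt\eta$. So on this event $v\le19\omega\sqrt\eta$.

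Third, apply \eqref{eq:chi} to \eqref{eq:err} with $z=\omega L/7600$. On the first two events,
$$\frac{vz}{d}\le\frac{19\,\omega^2L\eta^2}{7600}=\frac{\mu^2}{400}\;,\qquad v+2\|V\|^2\le4(1+\mu)^2\;.$$
Using \eqref{eq:mean}, except with a further probability $e^{-z}$,
$$(1+\mu)^2r(c)\le1+\mu+\frac\mu4+\frac{\mu(1+\mu)}5+\frac{\mu^2}{200}\le(1+\mu)\Big(1+\frac\mu2\Big)\;.$$

On all three events, then, $r(c)-1\le-\mu/(2(1+\mu))$. Since $1/t+\eta\le3/\sqrt L$, the quantity $x$ in Lemma \ref{lem:check} satisfies
$$2x\le-\frac{t}{1/t+\eta}\le-\frac{\omega L}{3}\;,$$
and the check rejects with probability at most $8e^{-\omega L/3}$. Adding the four contributions gives $\Prob(F_k)\le12e^{-\omega L/7600}\le12A^{-4k}$.
\end{proof}

Let $T$ be the stage at which the procedure stops. By Lemma \ref{lem:fail}, $\E T\le1+\sum_k\Prob(F_k)\le2$. The calls to \textsc{Measure} and \textsc{Range} have total expected cost
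\begin{equation}\label{eq:total}
B\big(1-2\gamma+\E v_0+\kappa\eta\sqrt L\,\E T+\gamma^2\E r_0\big)\;.
\end{equation}
Put $s_0=\E r_0=1/(1-2\gamma)\in[1,2]$, so that $\gamma^2\E r_0\le\eta/8$. To bound $\E v_0$, note that $1/(1-\gamma)\le s_0-\gamma$. Hence
$$s\le\hat r+(s_0-\hat r-\gamma)_+\le\hat r+\frac{(\hat r-s_0)^2}{4\gamma}\;.$$
From $-\E\log\mathcal E\le0.6$ and $\E\log^2\mathcal E\le2$ we get
$$\E\hat r\le s_0+5\eta\;,\qquad\E(\hat r-s_0)^2\le8/d+128\eta^2\le136\eta^{3/2}\;.$$
Thus $\E s\le s_0+141\eta$. By concavity, $v_0=1-1/s\le2\gamma+(s-s_0)/s_0^2$, so $\E v_0\le2\gamma+141\eta$. It follows that \eqref{eq:total} is at most $B(1+C\eta\sqrt L)$.

Finally we bound the cost of the checks. By \eqref{eq:err} and $v_k\le1+\mu_k$, we have $r(c_k)\le2r_0+2\|G_k\|^2/d$, so $\E(A+r(c_k))^2\le CA^2$. Lemma \ref{lem:check}(iii), the Cauchy-Schwarz inequality and Lemma \ref{lem:fail} show that all the checks together cost at most
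$$C\eta B\sum_{k\ge1}t_k^2A\sqrt{\Prob(F_k)}\le C\eta B\sum_{k\ge1}k^2LA^{1-2k}\le C\eta B\;,$$
because $L\le A$ and $A\ge3$. Lemma \ref{lem:sim} now gives (b). \hfill$\square$

\section{Distributed Estimation in Other Norms}

A convex body is \emph{unconditional} if it is invariant under sign changes of the coordinates, as every $\ell_p$ ball is. For these bodies, the case $d=1$ of Theorem \ref{thm:main} shows that the lower bound obtained from Fisher information is sharp up to a constant.

\begin{cor}\label{cor:unc}
For every $d$ and every unconditional convex body $K\subset\R^d$,
$$2\sigma^2\lambda_1(K)\le\lim_{\alpha\to0}\IC(K,\alpha)\le C\sigma^2\lambda_1(K)\;.$$
\end{cor}
\begin{proof}
For the lower bound, let $b\to\infty$, then $\alpha\to0$, then $\varepsilon\to0$ in Lemma \ref{lem:dir}.

For the upper bound, take any $\phi$ admissible in the definition of $\lambda_1(K)$. Let $S$ be a random vector with density $\phi^2$, and put $a_j=\E|S_j|$. The vector $(|S_j|)_j$ lies in $K$, so by convexity and unconditionality $K$ contains the box $\prod_j[-a_j,a_j]$. The density of $S_j$ is at most $\frac12\int|\partial_j(\phi^2)|\le\|\partial_j\phi\|_{L^2}$, and hence $a_j\ge1/(4\|\partial_j\phi\|_{L^2})$. Estimate each coordinate with its own nodes, using Theorem \ref{thm:main}(b) in dimension one with radius $a_j$ and error probability $\alpha/d$. The total cost is at most
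$$C\sigma^2\sum_ja_j^{-2}\le C\sigma^2\int\|\nabla\phi\|^2\;.$$
Taking the infimum over $\phi$ finishes the proof.
\end{proof}

For example, $\lambda_1([-\rho,\rho]^d)=\pi^2d/(4\rho^2)$. All $d$ coordinates can therefore be estimated simultaneously to within $\rho$, at any confidence level below one, with $O(\sigma^2d/\rho^2)$ nats. The factor $\log d$ that comes from a maximum of independent Gaussian errors is absent.

\section{Relation to KL Divergence Bounds}

Fix $\theta_0\ne\theta_1$, and let $\Delta=\theta_1-\theta_0$, $\theta_\lambda=\theta_0+\lambda\Delta$ and $\delta=\|\Delta\|/\sigma$. In the Gaussian model, Theorem 2 of \cite{bo} states that, under its regularity conditions, the Jensen-Shannon divergence between $Q_{\theta_0}$ and $Q_{\theta_1}$ is at most
$$\frac{\delta^2}{2}\int_0^1I_{\theta_\lambda}(X_1,\ldots,X_n;\Pi)\,d\lambda\;.$$
That divergence is bounded, so it cannot produce a $\log(1/\alpha)$ term in a lower bound, whereas KL divergence can. The next theorem settles when the replacement is possible for the two classes of protocols.

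\begin{thm}\label{thm:kl}
Let $P_\theta=\N(\theta,\sigma^2I_d)$.
\begin{itemize}
\item[(a)] Every one-round protocol satisfies
\begin{align}
\KL(Q_{\theta_0}\|Q_{\theta_1})+\KL(Q_{\theta_1}\|Q_{\theta_0})
&\le\Big(1+\frac\delta2\Big)^2\int_0^1\Delta^TI_\Pi(\theta_\lambda)\Delta\,d\lambda\label{eq:jeff}\\
&\le2\delta^2\Big(1+\frac\delta2\Big)^2\int_0^1I_{\theta_\lambda}(X_1,\ldots,X_n;\Pi)\,d\lambda\;.\nonumber
\end{align}
\item[(b)] For all $\varepsilon,M>0$ there is a sequential protocol with cost at most $\varepsilon$ for which both KL divergences are at least $M$.
\end{itemize}
\end{thm}

Note that the constant $2$ in (a) is optimal as $\delta\to0$. Sending one sample's component along $\Delta$ through Gaussian noise of variance $N\sigma^2$ gives a left-hand side of $\delta^2/(1+N)$ and mutual information $\frac12\log(1+1/N)$, and we may let $N\to\infty$.

\subsection{Proof of Theorem \ref{thm:kl}}

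In a one-round protocol, KL divergence and Fisher information both add over the nodes and average over the public randomness. So it suffices to prove \eqref{eq:jeff} for $n=1$. Fix $y$, and let $q(\lambda)=q_{\theta_\lambda}(y)$, $\ell=\log(q(1)/q(0))$ and $F=\int_0^1(q')^2/q$. We claim that
\begin{equation}\label{eq:pt}
(q(1)-q(0))\,\ell\le(1+\delta/2)^2F\;.
\end{equation}
By \eqref{eq:q}, the function $\log q(\lambda)+\delta^2\lambda^2/2$ is convex. By symmetry we may assume that $\ell>0$.

Suppose first that $\ell\ge\delta(2+\delta)/2$. For $u\in[0,1]$, convexity gives
$$\log q(1-u)\le\log q(1)-u\ell+\frac{\delta^2u}{2}\le\log q(1)-\frac{u\ell}{1+\delta/2}\;.$$
Integrating, $\int_0^1q\le(1+\delta/2)(q(1)-q(0))/\ell$. By Cauchy-Schwarz, $(q(1)-q(0))^2\le F\int_0^1q$, and \eqref{eq:pt} follows.

If instead $\ell<\delta(2+\delta)/2$, we use $(\sqrt{q(1)}-\sqrt{q(0)})^2\le F/4$ and $u\coth u\le1+u$ to get
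$$(q(1)-q(0))\,\ell=\big(\sqrt{q(1)}-\sqrt{q(0)}\big)^2\,\ell\coth(\ell/4)\le(1+\ell/4)F\;,$$
which again gives \eqref{eq:pt}. Integrating \eqref{eq:pt} over $y$ proves \eqref{eq:jeff}, and \eqref{eq:bo} gives the rest of (a).

For (b), suppose that an estimator is within $\rho<\|\Delta\|/2$ of the parameter with probability at least $1-\alpha>1/2$. The event $\|\hat\theta-\theta_0\|\le\rho$ then has probability at least $1-\alpha$ under $\theta_0$ and at most $\alpha$ under $\theta_1$. By data processing, each of the two KL divergences is at least
\begin{equation}\label{eq:beta}
\beta(\alpha)=(1-2\alpha)\log\frac{1-\alpha}{\alpha}\;.
\end{equation}
Theorem \ref{thm:main}(b) provides such protocols with cost at most some $I$ that does not depend on $\alpha$. Toss a public coin, run the protocol with probability $p=\min\{1,\varepsilon/I\}$, and otherwise do nothing. The cost is at most $\varepsilon$, while both divergences are at least $p\beta(\alpha)$, which tends to infinity as $\alpha\to0$. \hfill$\square$

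\subsection{One-Round Protocols}

Theorem \ref{thm:kl}(a) implies that interaction is necessary in Theorem \ref{thm:main}(b).

\begin{cor}\label{cor:one}
Let $0<\alpha<1/2$. A one-round protocol with $\Prob_\theta(\|\hat\theta-\theta\|>\rho)\le\alpha$ for all $\theta\in\R^d$ has cost at least
$$\frac{B\,\beta(\alpha)}{2d\,(1+\rho/\sigma)^2}\;.$$
\end{cor}
\begin{proof}
Let the cost be $I$, and take $h>2\rho$. Apply \eqref{eq:jeff} and \eqref{eq:beta} to the pairs $\theta$, $\theta+he_j$, where $e_j$ is the $j$-th basis vector. Integrate over $\theta\in[0,b]^d$ and sum over $j$. Using \eqref{eq:bo},
$$2\beta(\alpha)\,d\,b^d\le\Big(1+\frac h{2\sigma}\Big)^2h^2\int_{[0,b+h]^d}\Tr(I_\Pi(\theta))\,d\theta\le\Big(1+\frac h{2\sigma}\Big)^2h^2(b+h)^d\,\frac{2I}{\sigma^2}\;.$$
Now let $b\to\infty$ and $h\downarrow2\rho$.
\end{proof}

For $\rho\le\sigma$ and $\alpha\le10^{-5}d^{-2/3}$, Corollary \ref{cor:one} and Theorem \ref{thm:main}(a) show that one-round protocols cost at least a constant times $B(1+\log(1/\alpha)/d)$. By \eqref{eq:chi}, a single \textsc{Measure} attains this order. Interaction cannot reduce the cost $B$ of a given mean squared error on $\R^d$, but it reduces the cost of a confidence ball by a factor that is unbounded as $\alpha\to0$.

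\end{document}
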